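\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\newcommand{\rem}{\medskip\noindent{\bf Remark.} }

\begin{document}
\title{Positive Truncations of the Product Formula for G/G/1 Waiting Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60K25; Secondary 60E10, 30D15, 44A10}
\keywords{G/G/1, Wiener--Hopf factorization, Hadamard product, phase-type distribution}

\begin{abstract}
When service times are bounded, the Laplace transform of the steady-state G/G/1 waiting time $W$ is, up to a shift, an infinite product over its poles. No conjugate pair of complex factors is the transform of a probability distribution. We show that every partial product nevertheless is one, provided the poles are taken in conjugate pairs in order of their distance from the real axis. The product over the first $2N+1$ poles is exactly the transform of $W+\xi_N$, where $\xi_N$ is independent of $W$ and lies in $[0,b]$, and $b$ is the largest possible excess of a service time over an interarrival time. The variance of $\xi_N$ is at most $b^2/(4N+4)$ at every stable load, and is asymptotic to $b^2/(2\pi^2N)$. No smoothness is assumed.

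Products over the lowest poles remain probability transforms if the service time tail is $O(t^{-ct})$ for every $c$, while no single value of $c$ suffices. Ordering the poles by modulus can destroy positivity. We also prove an analogue for the gated M/M/1 queue. The main tool extends to Laplace transforms a theorem of Barnard, Dayawansa, Pearce and Weinberg on polynomials with nonnegative coefficients.
\end{abstract}
\maketitle

\section{The Truncated Product}

The steady-state waiting time $W$ of a single server queue solves
\[
W\stackrel{\mathcal L}{=}(W+U)^+,\qquad U=Y-X,
\]
where the service time $Y$ and the interarrival time $X$ are independent. We assume throughout that $EY<EX<\infty$, that $P(U>0)>0$, and that $Ee^{xY}<\infty$ for all $x$. Let $b\in(0,\infty]$ be the essential supremum of $U$.

The transform $\psi(\theta)=Ee^{-\theta W}$ is then meromorphic. Its poles are the zeroes of $F(\theta)=Ee^{-\theta U}-1$ with negative real part. One pole $z_0$ is real and the rest form conjugate pairs $z_k$, $z_{-k}=\overline z_k$. For bounded service times
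\begin{equation}\label{product}
\psi(\theta)=e^{b\theta/2}\lim_{N\to\infty}\psi_N(\theta),
\qquad
\psi_N(\theta)=\prod_{|k|\le N}(1-\theta/z_k)^{-1}.
\end{equation}
Wenocur \cite{wenocur} derives this formula under asymptotic hypotheses on the poles and bases a computational scheme on it. Kuznetsov and Peng \cite{kp} had proved its counterpart for L\'evy processes with bounded positive jumps.

A computation uses only finitely many poles. In \cite{wenocur} the omitted factors are treated as a numerical error and are estimated by means of closed form helper functions. We ask whether $\psi_N$ is itself the transform of a probability distribution, and if so, how that distribution is related to the queue. The answer depends on which poles are kept.

\begin{defin}\label{lowest}
The height of a complex number is its distance from the real axis. Let $z_1,\dots,z_N$ be poles of $\psi$ in the open upper half plane, repeated at most according to multiplicity, with heights $h_1\le\dots\le h_N$. We call them lowest poles if every pole in that half plane of height less than $h_N$ is listed with its full multiplicity. We put $h_0=0$.
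\end{defin}

From now on $\psi_N$ is formed from lowest poles, with ties broken arbitrarily. We shall see that for bounded service times such a list exists for every $N$, and that truncation has exactly the effect of adding an independent bounded random variable to $W$.

Some related facts are known. The case $N=0$ underlies the exponential tail bounds of Kingman \cite{kingman} and Ross \cite{ross}. For the meromorphic processes of Kuznetsov, Kyprianou and Pardo \cite{kkp}, the zeroes and poles are real and interlace, so each factor of the product is separately a probability transform. This is not so in \eqref{product}, where each conjugate pair of factors inverts to a damped sine wave.

The closest earlier result concerns polynomials. Barnard, Dayawansa, Pearce and Weinberg \cite{bdpw} proved that a polynomial with nonnegative coefficients keeps that property when its conjugate zeroes of smallest argument are divided out. Theorem \ref{division} extends their theorem, with a different proof, to distributions that need be neither lattice nor bounded. To our knowledge neither this extension nor its consequences for Wiener--Hopf factors have been noted before.

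\section{Factorization Results}

This section presents the main results. The analytic facts on which they rest are proved in Sections \ref{removal} and \ref{aux}.

Let $G$ be the defective distribution of the first strict ascending ladder height of the random walk with steps $U$. Let $p\in(0,1)$ be its mass and put $\hat G(z)=\int e^{zs}G(ds)$. Let $-I$ be the first weak descending ladder height. On the imaginary axis we have (Feller \cite{feller}, Chapters XII and XVIII)
\begin{equation}\label{wh}
\psi(-z)=\frac{1-p}{1-\hat G(z)},\qquad
1-Ee^{zU}=(1-\hat G(z))(1-Ee^{-zI}).
\end{equation}
By duality, $G$ is the restriction to $(0,\infty)$ of the convolution of the law of $U$ with the renewal measure of $-I$. Hence
\begin{equation}\label{Gbound}
\hat G(x)\le Ee^{xY}/(1-Ee^{-xI}),\qquad x>0.
\end{equation}
Thus $\hat G$ is entire, and \eqref{wh} gives the description of the poles used above. The real pole is $z_0=-\gamma$, where $\gamma>0$ is the unique real root of $\hat G=1$, and it is simple.

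\begin{thm}\label{main}
Let $N\ge0$ and let $z_1,\dots,z_N$ be lowest poles. Suppose that $Y$ is bounded, or more generally that $P(Y>t)=O(t^{-ct})$ for some $c>0$ with $\pi c\ge h_N$. Then there is an absolutely continuous random variable $\xi_N$, independent of $W$, such that $0\le\xi_N\le b$ and
\begin{equation}
\psi_N(\theta)=E\exp\{-\theta(W+\xi_N)\},\qquad \Re\theta\ge0 .
\end{equation}
\end{thm}

\begin{proof}
For $0\le k\le N$ put $M_k(z)=\psi_k(-z)/\psi(-z)$. These functions are entire and $M_k(0)=1$. We must show that $M_N$ is the moment generating function of a density on $[0,b]$.

The maximum over $t$ of $(x+1)t-ct\log t$ is $ce^{(x+1)/c-1}$, so the tail hypothesis gives $\log Ee^{xY}=O(e^{x/c})$. By \eqref{wh} and \eqref{Gbound},
\begin{equation}\label{growthMk}
\log^+|M_k(x)|=O(e^{x/c}),\qquad x\to\infty .
\end{equation}
For $k=0$ we have
\[
M_0(z)=\frac{\gamma}{1-p}\,\frac{\hat G(z)-\hat G(\gamma)}{z-\gamma}
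=\int_0^\infty e^{zt}\nu_0(t)\,dt,
\]
where
\begin{equation}\label{nu0}
\nu_0(t)=\frac{\gamma}{1-p}\int_{(t,\infty)}e^{\gamma(s-t)}G(ds).
\end{equation}
This density is positive on $[0,b)$ and vanishes beyond $b$.

Suppose the assertion holds for $M_{k-1}$, where $1\le k\le N$. By Definition \ref{lowest}, $M_{k-1}$ has no zeroes of height less than $h_k$, and it vanishes at $\zeta=-\overline z_k$, whose imaginary part is $h_k$. Since $1/c\le\pi/h_k$, the bound \eqref{growthMk} places $M_{k-1}$ in the class $\mathcal M_{h_k}$ of Definition \ref{class}. Now
\[
M_k(z)=\frac{|\zeta|^2M_{k-1}(z)}{(z-\zeta)(z-\overline\zeta)},
\]
and Theorem \ref{division} shows that this is the moment generating function of a density $\nu_k$ on $[0,b]$. This completes the induction.
\end{proof}

\rem The proof applies equally to the product in \cite{kp} for the supremum, up to an exponential time, of a L\'evy process with bounded positive jumps. There $1-\hat G(z)$ is replaced by a ladder exponent $q-dz-\int(e^{zs}-1)\Pi(ds)$. The measure $\Pi$ takes the place of $G$ in \eqref{nu0}, and the drift $d$ adds an atom at zero when $N=0$.

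\medskip
The next theorem measures the added noise. Part (ii) says that $\xi_N$ satisfies Hoeffding's bound for an average of $N+1$ independent variables in $[0,b]$.

\begin{thm}\label{noise}
Suppose that $Y$ is bounded, and put $m_N=E\xi_N$.
\begin{enumerate}
\item[(i)] The poles in the open upper half plane can be arranged in an infinite sequence of nondecreasing heights. These satisfy $h_N\ge\pi N/b$ and $h_N\sim2\pi N/b$.
\item[(ii)] For every $N\ge0$ and every real $x$,
\[
Ee^{x(\xi_N-m_N)}\le\exp\Big\{\frac{b^2x^2}{8(N+1)}\Big\},
\qquad \Var\xi_N\le\frac{b^2}{4(N+1)} .
\]
\item[(iii)] As $N\to\infty$ we have $m_N\uparrow b/2$ and $N\Var\xi_N\to b^2/(2\pi^2)$. Moreover $N^{1/2}(\xi_N-m_N)$ converges in law to the centered normal distribution with variance $b^2/(2\pi^2)$.
\end{enumerate}
\end{thm}

\begin{proof}
The zeroes of $M_0$ are the negatives of the nonreal poles of $\psi$. Let $n(y)$ count the poles with imaginary part in $(0,y]$. Lemma \ref{count} gives
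\begin{equation}\label{integrated}
\int_0^h n(y)\,dy\le \frac{bh^2}{4\pi}.
\end{equation}
Thus $n(y)$ is finite. By \eqref{nu0}, Theorem \ref{titch} applies to $M_0$. It shows that there are infinitely many poles, and that the moduli $r_1\le r_2\le\cdots$ of those in the open upper half plane satisfy $r_k\sim2\pi k/b$. Taking $h=2h_N$ in \eqref{integrated} gives $Nh_N\le bh_N^2/\pi$.

Since height is at most modulus, $\liminf n(y)/y\ge b/2\pi$. Subtracting the resulting lower bound for $\int_0^hn$ from \eqref{integrated} at $(1+\delta)h$, we find for each $\delta>0$ that
\[
\delta h\,n(h)\le\int_h^{(1+\delta)h}n(y)\,dy\le\frac{bh^2}{4\pi}\big(2\delta+\delta^2+o(1)\big).
\]
Hence $n(h)\sim bh/2\pi$, which proves (i).

The function $M_N$ has no zeroes of height less than $h_{N+1}$. Lemma \ref{curvature} and part (i) give
\[
(\log M_N)''(x)\le\frac{\pi b}{4h_{N+1}}\le\frac{b^2}{4(N+1)}
\]
for all real $x$, and (ii) follows.

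By Theorem \ref{titch} the series $\sum|\Re z_k^{-1}|$ converges, and
\begin{equation}\label{tailprod}
M_N(z)=e^{bz/2}\prod_{k>N}(1+z/z_k)(1+z/\overline z_k).
\end{equation}
The product of the paired factors converges absolutely, so their order is immaterial. Therefore $m_N=b/2+2\sum_{k>N}\Re z_k^{-1}$, which increases to $b/2$. Likewise
\[
\Var\xi_N=-2\sum_{k>N}\Re z_k^{-2}
=2\sum_{k>N}|z_k|^{-2}-4\sum_{k>N}(\Re z_k^{-1})^2 .
\]
The last sum is at most $h_{N+1}^{-1}\sum_{k>N}|\Re z_k^{-1}|=o(1/N)$. The sum before it satisfies
\[
\sum_{k>N}r_k^{-2}\le\sum_{k>N}|z_k|^{-2}\le\sum_{k>N}h_k^{-2},
\]
and both bounds are asymptotic to $b^2/(4\pi^2N)$. This gives the limit of $N\Var\xi_N$. Finally, for $|z|\le h_{N+1}/2$, equation \eqref{tailprod} yields
\[
\log M_N(z)=m_Nz+\tfrac12z^2\Var\xi_N+O(|z|^3N^{-2}).
\]
Substituting $z=iuN^{1/2}$ proves the normal limit.
\end{proof}

\begin{cor}
In the setting of Theorem \ref{main}, suppose that $U$ is not concentrated on the integer multiples of any one number. Then $\psi_N$ is the transform of a phase-type distribution.
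\end{cor}

\begin{proof}
O'Cinneide \cite{ocinneide} shows that a distribution on $[0,\infty)$ with rational transform is of phase type if it has a continuous, strictly positive density on $(0,\infty)$ and its transform has a unique pole of maximal real part. We check these conditions for $N\ge1$, the case $N=0$ being exponential.

Finite sums of points of the support of $U$ are dense in the line (\cite{feller}, Section V.4a). Given an open interval in $(0,\infty)$, choose such points with sum in the interval, and arrange them in increasing order. With positive probability the walk follows these steps closely and never afterwards rises higher. So $W$ has support $[0,\infty)$, and $G$ is not concentrated on the multiples of any number. It follows that $\gamma$ is the only root of $\hat G=1$ with real part at most $\gamma$.

The density $\nu_N$ is bounded and continuous by \eqref{nu}. The density of $W+\xi_N$ is $E\nu_N(t-W)$, and on $(0,\infty)$ this is a nonzero exponential polynomial. Thus $\nu_N$ cannot vanish identically on any interval $(0,t)$. Since $W$ has full support, $E\nu_N(t-W)>0$ for every $t>0$.
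\end{proof}

If the service tail is $O(t^{-ct})$ for every $c$, Theorem \ref{main} applies to every list of lowest poles. Neither this condition nor the ordering can be dropped.

\begin{thm}\label{sharp}
\begin{enumerate}
\item[(i)] For every $c>0$ there is a D/G/1 queue with $P(Y>t)=O(t^{-ct})$ whose poles can be enumerated by height, but for which $\psi_N$ is a probability transform for only finitely many $N$.
\item[(ii)] There is a D/G/1 queue with bounded service times for which the product of the factors $(1-\theta/z)^{-1}$ over the five poles of smallest modulus is not a probability transform.
\end{enumerate}
\end{thm}

\begin{proof}
The queues are constructed in Examples \ref{tailEx} and \ref{orderEx}.
\end{proof}

\section{Examples}

The first three examples illustrate the factorization, and the last two prove Theorem \ref{sharp}.

\begin{example}
Simple random walk
\end{example}

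If $U=\pm1$ then $W$ is geometric, $b=1$ and $z_k=-\gamma+2\pi ik$. The density with transform $\psi_N$ is proportional to $e^{-\gamma t}\sin^{2N}(\pi t)$. A variable with this density has independent integer and fractional parts, which are $W$ and $\xi_N$. The density vanishes at every integer, so positivity can hold with nothing to spare.

\begin{example}
U/D/1 and U/U/1
\end{example}

Theorems \ref{main} and \ref{noise} show that, for bounded service times, the truncated series for the variance always errs on the same side:
\[
0<\sum_{|k|\le N}z_k^{-2}-\Var W=\Var\xi_N\le\frac{b^2}{4(N+1)} .
\]
This can be seen in the tables of \cite{wenocur}, from which we take the second cumulant computed with $1000$ terms and its accelerated (telescoped) value.
\[
\begin{array}{|c|c|c|c|c|c|}\hline
\text{Queue}&b&\text{Truncated}&\text{Telescoped}&\text{Difference}&b^2/(2000\pi^2)\\ \hline
\text{U/D/1}&1&0.0838510&0.0838003&0.0000507&0.0000507\\ \hline
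\text{U/U/1}&2&0.6799327&0.6797302&0.0002025&0.0002026\\ \hline
\end{array}
\]

\begin{example}
Gated M/M/1
\end{example}

Customers arrive at rate $\lambda$, need exponential service of rate $\mu>\lambda$, and are admitted only at integer times. Let $V$ be the workload just before the gate opens. For $n\in\mathbb Z$ let $s_n$ be the root with negative real part of
\[
\theta-\lambda+\lambda\mu/(\mu+\theta)=2\pi in .
\]
The $s_n$ accumulate at $-\mu$, and the batch service time does not satisfy our standing assumptions. Nevertheless the partial products of the formula for $Ee^{-\theta V}$ in \cite{wenocur} have the same structure.

\begin{prop}
For every $N\ge0$,
\[
\prod_{|n|\le N}\frac{1+\theta/\mu}{1-\theta/s_n}
\]
is the transform of $V$ plus the total service time of an independent random number of additional customers.
\end{prop}

\begin{proof}
Put $w=\mu/(\mu+\theta)$. Then $Ee^{-\theta V}=Ew^Q$, where the queue length $Q$ solves Lindley's equation with $Y$ and $X$ Poisson of means $\lambda$ and $\mu$. Apply \eqref{wh} and \eqref{Gbound} to this integer walk. We find that $D(w)=1/Ew^Q$ is entire of order at most one, and that its zeroes are the solutions $w=re^{i\phi}$, $r>1$, of $\lambda(w-1)+\mu(1/w-1)=2\pi in$. In real form,
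\[
(\lambda r+\mu/r)\cos\phi=\lambda+\mu,\qquad(\lambda r-\mu/r)\sin\phi=2\pi n .
\]
The first equation forces $r\ge\mu/\lambda$ and makes $r$ an increasing function of $|\phi|\in[0,\pi/2)$. The left side of the second is then an odd, strictly increasing, unbounded function of $\phi$. So there is one zero $w_n=\mu/(\mu+s_n)$ for each $n$, and $\arg w_n$ increases with $n$. These zeroes are simple because $\lambda w_n^2\ne\mu$.

Let
\[
P_N(w)=D(w)\prod_{|n|\le N}\frac{1-1/w_n}{1-w/w_n}.
\]
If $g$ is the generating function of the ladder height, then $P_0$ is a positive multiple of $(g(w)-g(w_0))/(w-w_0)$, which has nonnegative coefficients. By Corollary \ref{lattice} and induction, so does every $P_N$. Also $P_N(1)=1$. The product in the statement equals $P_N(w)Ew^Q$, which proves the claim.
\end{proof}

The infinite product in \cite{wenocur} says that $P_N(w)\to e^{\lambda(w-1)/2}$. So in the limit the additional customers are distributed like the arrivals of half a gating period.

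The remaining examples are specified through their ladder heights.

\begin{lem}\label{realize}
Let $g_1\ge g_2\ge\dots\ge0$, with $0<\sum g_k<1$ and $\sum g_kw^k$ entire. There is a queue with $X=1$ and integer service times for which $\hat G(z)=\sum g_ke^{kz}$ and $P(Y>k)\le g_k$ for $k\ge1$.
\end{lem}

\begin{proof}
With $q=1/(1+g_1)$, let $P(U=-1)=q$ and $P(U\ge k)=qg_k$ for $k\ge1$. Then $EU<0$ and
\[
1-Ew^U=q(1-1/w)\Big(1-\sum g_kw^k\Big).
\]
Here $I=1$ if the first step is downward and $I=0$ otherwise, so $1-Ew^{-I}=q(1-1/w)$. Now compare with \eqref{wh}.
\end{proof}

\begin{example}\label{tailEx}
A service tail that is slightly too heavy
\end{example}

We use a familiar device from the arithmetic of probability laws (see \cite{lo}), namely a polynomial with a negative coefficient whose higher powers have none. Let
\[
v(w)=3+3w-w^2+3w^3+3w^4 .
\]
The coefficients of $v^2$ are $9,18,3,12,37,\dots$ and those of $v^3$ are $27,81,54,54,225,198,53,\dots$, each list continuing symmetrically about its last displayed term. So $v^j$ has nonnegative coefficients for all $j\ge2$. Put $u=v/20$ and
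\[
\Gamma(w)=1-(1-u)e^u=\sum_{j\ge2}a_jv^j=\sum_{k\ge0}\Gamma_kw^k,
\qquad a_j=\frac{j-1}{20^jj!}.
\]

We claim that $\Gamma_{k+1}\le81\,\Gamma_k$ for $k\ge1$. Write $\preceq$ for coefficientwise inequality. Both $P=v^2$ and $P=v^3$ satisfy $P'\preceq81(1+wP')$. Express $v^j$ as a product of at most $j$ such factors. By Leibniz's rule,
\[
(v^j)'\preceq81\big(R_j+w(v^j)'\big),
\]
where $R_j$ is a sum of at most $j$ terms, each equal to $v^{j-2}$ or $v^{j-3}$, with exponent in $\{0,2,3,\dots\}$. The weight of $v^i$ in $\sum a_jR_j$ is at most
\[
(i+2)a_{i+2}+(i+3)a_{i+3}\le20^{-i}/i!\,,
\]
which is $1$ for $i=0$ and at most $a_i$ for $i\ge2$. Hence $\Gamma'\preceq81(1+\Gamma+w\Gamma')$. Comparing coefficients of $w^k$ proves the claim.

Since $\Gamma(1)<1$, Lemma \ref{realize} applies to $g_k=81^{-k}\Gamma_k/(1-\Gamma_0)$. As $\Gamma$ has order four, $\Gamma_k=O(k^{-k/5})$, and so $P(Y>t)=O(t^{-t/6})$. The function $1/\psi(-z)$ is a constant multiple of $(1-u)e^u$ evaluated at $w=e^z/81$. Its zeroes therefore form four progressions $\zeta+2\pi i\mathbb Z$, counted with multiplicity. Applying Euler's product for $\sinh$ to each progression gives, for imaginary $z$,
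\begin{equation}\label{signed}
\lim_{N\to\infty}\psi_N(-z)=e^{2z}\,\frac{1-u(1/81)}{1-u(e^z/81)} .
\end{equation}
Since $|u|\le13/20$ on the unit disc, the right side is an absolutely convergent series in $e^z$. But
\[
\frac1{1-u(w)}=\frac{20}{17}\Big(1+\frac{3w}{17}-\frac{8w^2}{289}+\cdots\Big),
\]
so \eqref{signed} is the Fourier transform of a signed measure with a negative atom. By L\'evy's continuity theorem, only finitely many $\psi_N$ can be probability transforms.

Dividing $X$ and $Y$ by a constant $a\ge1$ changes the tail bound to $O(t^{-at/6})$. This proves Theorem \ref{sharp}(i).

\begin{example}\label{orderEx}
Poles ordered by modulus
\end{example}

For small $\epsilon>0$ let
\[
C(w)=\sum c_kw^k=\epsilon(w+11w^2+w^3+w^4)+(1-14\epsilon)w^5,\qquad\gamma=\frac{2\pi^2}{5\epsilon}.
\]
Lemma \ref{realize} applies to $g_k=c_ke^{-\gamma k}$ and gives a queue with $Y\le6$. Its poles are the points $-\gamma-\sigma$ with $C(e^\sigma)=1$, and every such $\sigma$ has nonnegative real part. Put $a=2\pi/5$. Perturbing the roots of $w^5=1$ shows that the solutions are
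\[
\sigma_k=iak+\epsilon d_k/5+O(\epsilon^2),\qquad k\in\mathbb Z,
\]
uniformly in $k$, where $d_k=0$ if $5$ divides $k$ and $d_k=15-10e^{2iak}$ otherwise. Thus, as $\epsilon\to0$,
\[
a^{-2}\big(|\gamma+\sigma_k|^2-\gamma^2\big)\to k^2+\Re d_k .
\]
For $|k|=1,2,3,4$ the limits are $24.09$, $15.91$, $20.91$ and $39.09$ to two decimals. For $|k|\ge5$ the left side is at least $25-o(1)$, uniformly in $k$. So for small $\epsilon$ the five poles of smallest modulus are those with $k=0,\pm2,\pm3$.

The product over these poles inverts to a positive multiple of $e^{-\gamma t}f_\epsilon(t)$, where $f_\epsilon$ has transform $\prod(\theta+\sigma_k)^{-1}$. Partial fractions give
\[
\lim_{\epsilon\to0}a^4f_\epsilon(t)=\frac1{36}-\frac{\cos2at}{20}+\frac{\cos3at}{45}.
\]
At $t=5/2$ this equals $-2/45$, which proves Theorem \ref{sharp}(ii).

\section{Computing Tail Probabilities}

In this section $Y$ is bounded. Let $T_N(t)=P(W+\xi_N>t)$. This function is determined by $2N+1$ poles and involves no infinite product. For instance, if these poles are distinct then
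\[
T_N(t)=\sum_{|n|\le N}e^{z_nt}\prod_{|k|\le N,\ k\ne n}(1-z_n/z_k)^{-1},\qquad t\ge0,
\]
and $T_N(t)=1$ for $t<0$. The centering constant needs one further number, the mean wait, since
\[
m_N=-\sum_{|k|\le N}z_k^{-1}-EW .
\]

\begin{thm}
Suppose that $Y$ is bounded. For all $N\ge0$ and all real $t$,
\begin{equation}\label{crude}
T_N(t+b)\le P(W>t)\le T_N(t).
\end{equation}
If $\delta>0$ and $\epsilon=\exp\{-2(N+1)\delta^2/b^2\}$, then
\begin{align}
P(W>t)&\le(1-\epsilon)^{-1}\,T_N(t+m_N-\delta),\label{upper}\\
P(W>t)&\ge T_N(t+m_N+\delta)-\epsilon\,T_N(t+m_N+\delta-b).\label{lower}
\end{align}
The quadratic Wasserstein distance between the laws of $W$ and $W+\xi_N-m_N$ is at most $b/(2\sqrt{N+1})$. Moreover $T_N(t+b/2)\to P(W>t)$ whenever $P(W=t)=0$.
\end{thm}

\begin{proof}
Inequality \eqref{crude} holds because $0\le\xi_N\le b$. By Theorem \ref{noise}(ii) and Chernoff's inequality, each of the events $\xi_N<m_N-\delta$ and $\xi_N>m_N+\delta$ has probability at most $\epsilon$. Independence then gives
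\[
T_N(t+m_N-\delta)\ge(1-\epsilon)P(W>t)
\]
and
\[
T_N(t+m_N+\delta)\le P(W>t)+\epsilon P(W>t+m_N+\delta-b).
\]
The first inequality is \eqref{upper}, and the second together with \eqref{crude} gives \eqref{lower}. The Wasserstein distance is at most $(\Var\xi_N)^{1/2}$. The last assertion holds because $\xi_N\to b/2$ in probability.
\end{proof}

The constants in these bounds depend on the queue only through $b$, so they do not deteriorate in heavy traffic. Repeated poles, atoms and irregular chains of poles need no separate treatment.

\section{Removing the Lowest Zeroes}\label{removal}

\begin{defin}\label{class}
For $h>0$, let $\mathcal M_h$ be the class of functions $M(z)=Ee^{zS}$, with $S\ge0$ and $P(S>0)>0$, that are entire, have no zeroes in the strip $|\Im z|<h$, and satisfy
\[
\log M(x)=O(e^{\beta x})\quad\text{as }x\to\infty,\qquad\text{for every }\beta>\pi/h .
\]
\end{defin}

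If a function is positive on the real axis and has no zeroes in this strip, its argument will always mean the continuous branch that vanishes on the real axis.

\begin{thm}\label{division}
Let $M(z)=Ee^{zS}$ belong to $\mathcal M_h$ and vanish at $\zeta=a+ih$. Then
\begin{equation}\label{nu}
\nu(t)=h^{-1}E\big[e^{a(S-t)}\sin\big(h(S-t)^+\big)\big]
\end{equation}
is continuous and nonnegative. It vanishes for $t\le0$ and for $t\ge\operatorname{ess\,sup}S$, and
\[
\frac{M(z)}{(z-\zeta)(z-\overline\zeta)}=\int_0^\infty e^{zt}\nu(t)\,dt .
\]
\end{thm}

\begin{proof}
Continuity and the vanishing on the right are clear. For $t\le0$ we have $h\nu(t)=\Im(e^{-\zeta t}M(\zeta))=0$. For real $z$, Fubini's theorem gives
\[
\int_0^\infty e^{zt}\nu(t)\,dt
=\frac1h\,\Im\,E\int_0^Se^{zt+\zeta(S-t)}dt
=\frac1h\,\Im\frac{M(z)-M(\zeta)}{z-\zeta}
=\frac{M(z)}{|z-\zeta|^2},
\]
and the stated identity follows by analytic continuation.

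For the sign, we may assume that $a=0$ by replacing $M(z)$ with $M(a+z)/M(a)$. Proposition \ref{sine} shows that $E\sin(y(S-t)^+)\ge-|M(iy)|$ for $0<y<h$. Letting $y\uparrow h$ gives $\nu(t)\ge0$.
\end{proof}

\begin{cor}\label{lattice}
Let $0<h<\pi$. Let $P$ be an entire function of order at most $\pi/h$, with nonnegative coefficients and no zeroes in the open sector $|\arg w|<h$. If $P(\omega)=0$ and $\arg\omega=h$, then $P(w)/((w-\omega)(w-\overline\omega))$ has nonnegative coefficients.
\end{cor}

\begin{proof}
Normalize $P(w)=\sum p_jw^j$ so that $P(1)=1$, and apply Theorem \ref{division} to $M(z)=P(e^z)$ with $\zeta=\log\omega$. The coefficient of $w^k$ in the quotient is
\[
(\Im\omega)^{-1}\sum_{j>k}p_j\,\Im(\omega^{j-k-1})=h\,\nu(k+1)/\Im\omega\ge0. \qedhere
\]
\end{proof}

For polynomials this corollary is the theorem of \cite{bdpw}.

The following inequality of Jensen type is the heart of the argument. We prove it by revealing $S$ gradually through a Poisson process of rate $S$. This is the probabilistic form of Laplace inversion by high derivatives (\cite{feller}, Section VII.6), used in the spirit of stochastic localization \cite{eldan}.

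\begin{prop}\label{sine}
Let $M(z)=Ee^{zS}$ belong to $\mathcal M_h$. For $0<y<h$ and real $t$,
\begin{equation}\label{sineIneq}
E\sin\big(y(S-t)^+\big)\ \ge\ |M(iy)|\,\sin\big((\arg M(iy)-yt)^+\big).
\end{equation}
\end{prop}

\begin{proof}
By repeated use of Lemma \ref{pick}, no derivative of $M$ vanishes in the strip. For $\tau\ge0$ put
\[
A_n(\tau)=e^{-iyt}M^{(n)}(iy-\tau),\qquad
\phi_n(\tau)=\arg M^{(n)}(iy-\tau)-yt .
\]
Then $A_n=|A_n|e^{i\phi_n}$ and $A_n'=-A_{n+1}$. The same lemma gives
\begin{equation}\label{steps}
\phi_n\le\phi_{n+1}<\phi_n+\pi .
\end{equation}
Define
\[
f_n=|A_n|\sin(\phi_n^+)=\mathbf 1\{\phi_n>0\}\,\Im A_n,
\qquad
\Phi(\tau)=\sum_{n\ge0}\frac{\tau^n}{n!}f_n(\tau).
\]
The right side of \eqref{sineIneq} is $\Phi(0)$. We show that $\Phi$ is nondecreasing and that it tends to the left side as $\tau\to\infty$.

Each $f_n$ is locally Lipschitz. It vanishes on $\{\phi_n\le0\}$, so its derivative is zero almost everywhere on that set. Hence $f_n'=-\mathbf 1\{\phi_n>0\}\Im A_{n+1}$ almost everywhere. By \eqref{steps},
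\[
f_n'+f_{n+1}=\mathbf 1\{\phi_n\le0<\phi_{n+1}\}\,\Im A_{n+1}\ge0,
\]
because $0<\phi_{n+1}<\pi$ wherever the indicator is nonzero. We have $|f_n|\le M^{(n)}(0)$ and $|f_n'|\le M^{(n+1)}(0)$, and $M$ is entire. So $\Phi$ is locally Lipschitz and may be differentiated term by term. Almost everywhere,
\[
\Phi'(\tau)=\sum_{n\ge0}\frac{\tau^n}{n!}\big(f_n'(\tau)+f_{n+1}(\tau)\big)\ge0 .
\]

To find the limit, let $J$ be Poisson with mean $\tau S$, conditionally on $S$. Then $P(J=n)=\tau^nM^{(n)}(-\tau)/n!$, and
\[
c_\tau(u):=E[e^{iuS}\mid J]=M^{(J)}(iu-\tau)/M^{(J)}(-\tau).
\]
Consequently
\[
\Phi(\tau)=E\big[\,|c_\tau(y)|\sin\big((\arg c_\tau(y)-yt)^+\big)\big],
\]
where the argument is continued along $0\le u\le y$ from $\arg c_\tau(0)=0$. Put $\Delta=|S-J/\tau|$, so that $E\Delta^2=ES/\tau$. Comparing both terms below with $e^{iuJ/\tau}$ gives
\[
\sup_{0\le u\le y}|c_\tau(u)-e^{iuS}|\le y\big(E[\Delta\mid J]+\Delta\big),
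\]
which tends to zero in probability. When this supremum is less than one, $\arg c_\tau(u)-uS$ is the principal argument of $c_\tau(u)e^{-iuS}$. Thus $|c_\tau(y)|\to1$ and $\arg c_\tau(y)\to yS$ in probability. Bounded convergence gives $\Phi(\tau)\to E\sin(y(S-t)^+)$.
\end{proof}

\section{Auxiliary Results on Zeroes}\label{aux}

The lemmas of this section adapt known ideas. For polynomials in $e^z$, the last assertion of Lemma \ref{pick} is Sendov's sector theorem \cite{sendov}. The reflection argument in its proof is that of Michelen and Sahasrabudhe \cite{ms} and Eremenko and Fryntov \cite{ef2}, applied here across the whole strip.

\begin{lem}\label{pick}
Let $M\in\mathcal M_h$ and let $K=\log M$ in the strip $|\Im z|<h$. For $0\le\Im z<h$ we have $\Im K'(z)\ge0$, $M'(z)\ne0$ and
\[
0\le\arg M'(z)-\arg M(z)<\pi .
\]
Moreover $M'/M'(0)\in\mathcal M_h$.
\end{lem}

\begin{proof}
Fix $0<c<h$ and consider $R(z)=M(z-2ic)/M(z)$ on $0\le\Im z\le c$. Since $|M(z)|\le M(\Re z)$, we have $|R|\le1$ on the lower edge. By conjugate symmetry, $|R|=1$ on the upper edge.

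For real $x$, the harmonic function $K(x+h)-\Re K(z)$ is nonnegative in the disc $|z-x|<h$. Harnack's inequality therefore gives, for $0\le y\le c$,
\[
\log|R(x+iy)|\le K(x+h)-\Re K(x+iy)\le\frac{h+c}{h-c}\big(K(x+h)-K(x)\big).
\]
The right side is bounded as $x\to-\infty$, by convexity. As $x\to\infty$ it is $O(e^{\beta x})$ for some $\beta<\pi/c$. The Phragm\'en--Lindel\"of theorem for a strip of width $c$ now gives $|R|\le1$ throughout. Hence
\[
0\le\partial_y\log|R(x+iy)|\Big|_{y=c}=2\,\Im K'(x+ic).
\]

By the minimum principle, either $\Im K'>0$ throughout $0<\Im z<h$, or $K'$ is constant. Since $K'>0$ on the real axis, in both cases $K'$ omits $(-\infty,0]$ on the whole strip. The assertions about the zeroes and the argument of $M'=K'M$ follow. Finally, $M'/M'(0)$ is the moment generating function of the size-biased law of $S$, and it satisfies the growth condition because $M'(x)\le M(x+1)$.
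\end{proof}

\begin{lem}\label{curvature}
If $M(z)=Ee^{zS}$ belongs to $\mathcal M_h$ and $S\le b<\infty$, then $(\log M)''(x)\le\pi b/(4h)$ for all real $x$.
\end{lem}

\begin{proof}
Write $K'(z)=\varphi(w)$ with $w=e^{\pi z/h}$. The function $\varphi$ is analytic off $(-\infty,0]$, and on $(0,\infty)$ it is nondecreasing with values in $[0,b]$. By Lemma \ref{pick} it has nonnegative imaginary part in the upper half plane. It is therefore a bounded complete Bernstein function, and (\cite{ssv}, Theorem 6.2)
\[
\varphi(w)=\varphi(0+)+\int_{(0,\infty)}\frac{w}{w+r}\,\sigma(dr)
\]
for a positive measure $\sigma$ of mass at most $b$. For $w>0$ this gives
\[
K''=\frac\pi h\int\frac{wr}{(w+r)^2}\,\sigma(dr)\le\frac{\pi b}{4h}. \qedhere
\]
\end{proof}

The next lemma is the form, for a strip, of Eremenko and Fryntov's refinement \cite{ef1} of Obrechkoff's inequality.

\begin{lem}\label{count}
Let $M(z)=Ee^{zS}$ with $0\le S\le b<\infty$, and let $n(y)$ count the zeroes of $M$ with imaginary part in $(0,y]$. Then $\int_0^hn(y)\,dy\le bh^2/(4\pi)$ for all $h>0$.
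\end{lem}

\begin{proof}
First let $S$ take finitely many values, the least being $a_0$ and the greatest $a_1$. The zeroes then lie in a vertical strip. The ratio $M'/M$ tends to $a_0$ and $a_1$ as $\Re z\to-\infty$ and $+\infty$, exponentially fast and uniformly in $\Im z$. The function
\[
L(y)=\int_{-\infty}^\infty\log\frac{|M(x+iy)|}{M(x)}\,dx
\]
is continuous and nonpositive, with $L(0)=0$. If $y>0$ is not the height of a zero, the argument principle on long rectangles gives
\[
L'(y)=-\int_{-\infty}^\infty\Im\frac{M'}{M}(x+iy)\,dx=2\pi n(y)-(a_1-a_0)y .
\]
Integrating over $[0,h]$ proves the lemma in this case.

In general, approximate $S$ uniformly by such variables. The integral of $n$ equals the sum of $(h-\Im\zeta)^+$ over the zeroes $\zeta$ in the upper half plane. By Hurwitz's theorem, every finite part of this sum inherits the bound.
\end{proof}

\begin{thm}\label{titch}
Let $\nu$ be a probability density on $[0,b]$, $b<\infty$, whose support contains both endpoints, and let $M(z)=\int e^{zt}\nu(t)\,dt$. The number of zeroes $\zeta$ of $M$ with $|\zeta|\le r$ is asymptotic to $br/\pi$. The series $\sum|\Re\zeta^{-1}|$ converges, and
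\[
M(z)=e^{bz/2}\lim_{r\to\infty}\prod_{|\zeta|\le r}(1-z/\zeta).
\]
\end{thm}

\begin{proof}
See Titchmarsh \cite{titchmarsh}.
\end{proof}

\section{Conclusions and Open Questions}

For bounded service times, every part of the product \eqref{product} has a probabilistic meaning. The factors of the lowest poles describe the waiting time observed through independent noise. The omitted factors determine the noise, and $e^{b\theta/2}$ removes its limiting value $b/2$. The classical exponential bound is the case $N=0$ of a sequence of approximations whose error, after centering, is controlled by $b$ and $N$ alone.

Three questions remain. The best constant $C$ for which $\Var\xi_N\le Cb^2/(N+1)$ always holds lies between $1/(2\pi^2)$ and $1/4$, and we have not determined it. For a service tail that is $O(t^{-ct})$ with a given $c$, Theorem \ref{main} guarantees positivity up to height $\pi c$, and Example \ref{tailEx} shows that positivity can eventually fail. We do not know whether the constant $\pi$ can be increased. Finally, the phase-type property rests on a general characterization theorem, and it would be useful to construct the phases directly from the queue.

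\end{document}
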